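# The Price of Monotonicity for Selection-of-the-Best Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selection procedure is monotone if improving one system never makes a different system more likely to be selected. Monotonicity, like independence or shift invariance of the estimators, turns an indifference-zone guarantee into a guarantee on the probability of good selection (PGS). We determine what these properties cost. For $k$ normal systems with standard deviation $\sigma$, tolerance $\delta$ and confidence $1-\alpha$, we compare expected sample sizes with the usual gap-dependent benchmark, uniformly over configurations. The best ratio attainable without restrictions has order $\log(1/\alpha)+\log\log(\sigma/\delta)$. We prove that monotonicity adds a term of exact order $\log\min\{k,\sigma/\delta\}$. For large-scale problems we find the sharp constants. Monotonicity costs as much as replacing $\alpha$ by $\min\{\alpha,\delta/\sigma\}$, and independent estimators cost as much as replacing it by $\min\{\alpha,\delta^2/\sigma^2\}$. We also find the sharp cost of limiting the severity of bad selections. The upper bounds come from sequential procedures that satisfy the conditions exactly.

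# 1 Introduction

A decision-maker who compares finitely many systems by stochastic simulation wants a reliable choice from as few observations as possible. Ranking-and-selection (R&S) procedures have traditionally expressed reliability through the indifference-zone formulation of Bechhofer [1954], which promises a high probability of correct selection (PCS) when the best system leads by at least $\delta$. A guarantee on the probability of good selection (PGS) is more useful. It promises a system within $\delta$ of the best, whatever the configuration.

Eckman and Henderson [2018] collect conditions under which the first guarantee implies the second. These include independent estimators and shift-invariant estimators, following Guiard [1996], and the monotonicity condition of Hayter [1994]. Many classical procedures satisfy the conditions, but those procedures do not withdraw effort from inferior systems. Eckman and Henderson consider the conditions on estimators unlikely to hold once systems are eliminated, and they find monotonicity hard to verify. Hayter even exhibits a two-stage procedure in which improving the worst of three systems helps the middle one.

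This raises a basic question. Are the conditions merely awkward to combine with efficient sampling, or are they incompatible with it? Eckman and Henderson also leave open how bad the bad selections of a PGS procedure can be. We answer both questions for normal observations with a known common variance. Our contributions are the following:

1. We prove that Hayter's anomaly is a necessary feature of efficient sampling. On large problems, every procedure of optimal order exhibits it.

2. We determine the cost of monotonicity and of shift invariance up to universal constants, for every number of systems.

3. For large-scale problems, we determine the sharp costs of monotonicity, of independent estimators and of moment bounds on the loss.

Unrestricted sample complexity has been studied extensively for multi-armed bandits. Gap-dependent lower bounds are due to Mannor and Tsitsiklis [2004] and Kaufmann et al. [2016]. Karnin et al. [2013] and Jamieson et al. [2014] match them up to an iterated logarithm, whose role is examined by Farrell [1964] and Chen and Li [2015]. Aronow et al. [2026] and Yao et al. [2026] give finer bounds in terms of gap entropy, and Hassidim et al. [2020] study the worst-case constant for good selection. These results impose no structure on the selection probabilities. The first statement of our Theorem 1 is essentially known from this literature, and we include it as the point of comparison.

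Monotonicity also arises in economics, where it is related to the regularity property of random-utility models [Block and Marschak, 1960]. Babaioff et al. [2015] and Esmaeili et al. [2023] prove monotonicity properties of index policies in problems with cumulative rewards. Dughmi et al. [2017] use Bernoulli factories [Keane and O'Brien, 1994] to produce an exactly prescribed choice distribution from samples. Our third procedure shares that aim, but it must add nothing to the leading term of the sample size. Our second procedure builds on the observation of Li et al. [2023] that greedy sampling is governed by running minima of sample means. Our result on bad selections resembles the fragility of optimized bandit algorithms found by Fan and Glynn [2021].

Section 2 defines the conditions and states the main theorems. Section 3 proves the lower bounds. Section 4 constructs sequential procedures with shift-invariant estimators, and Section 5 constructs an asymptotically optimal monotone procedure. Section 6 discusses limitations and open problems.

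# 2 Structural Conditions and Their Cost

System $i\in\{1,\dots,k\}$ yields i.i.d. $\mathcal N(\mu_i,\sigma^2)$ observations, independently of the other systems. We choose units so that the known value of $\sigma$ is one, and we put $\rho=\sigma/\delta=1/\delta$. The average of the first $n$ observations of System $i$ is $\bar X_i(n)$.

A procedure samples sequentially and may randomize. It stops almost surely, having taken $N=N_1+\dots+N_k$ observations, and selects a system $K$. We write $p_i(\mu)=\mathbb P_\mu(K=i)$ and denote the loss by $\mathcal L=\max_i\mu_i-\mu_K$. The two guarantees are

$$p_i(\mu)\ge 1-\alpha\quad\text{whenever }\mu_i\ge\max_{j\ne i}\mu_j+\delta, \tag{Goal PCS-PZ}$$

$$\mathbb P_\mu(\mathcal L<\delta)\ge1-\alpha\quad\text{for all }\mu. \tag{Goal PGS}$$

Throughout, $k\ge2$, $0<\alpha\le1/8$ and $\rho\ge16$. The letter $C$ denotes a universal constant that may change between appearances, and $\asymp$ denotes equality up to universal constant factors. The $i$th unit vector is $e_i$.

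## 2.1 The Conditions

We consider four requirements on a procedure.

*(M) For all $i\neq j$, $p_i(\mu)$ is nonincreasing in $\mu_j$.*

*(S) $K$ is distributed as the almost surely unique maximizer of $Y_i=\mu_i+\xi_i$, where the law of the vector $\xi$ does not depend on $\mu$.*

*(I) $K$ is distributed as the maximizer of independent, continuously distributed variables $Y_1,\dots,Y_k$, where the law of $Y_i$ depends on $\mu$ only through $\mu_i$.*

*(L) For a given $\tau>0$, $\mathbb E_\mu\mathcal L^\tau\le2\delta^\tau$ for all $\mu$.*

Conditions (M), (S) and (I) correspond to Conditions (C6), (C5) and (C4) of Eckman and Henderson [2018]. Each lifts Goal PCS-PZ to Goal PGS, and (S) implies (M). Condition (M) is equivalent to saying that no group of systems can improve its chance of containing the winner by performing worse.

We allow the estimators $Y_i$ to be *latent*: the procedure must find the largest one but need not evaluate them all. This leaves the lifting arguments intact. Section 3.1 shows that evaluating them all would be far more expensive.

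## 2.2 Measuring Efficiency

Let $\Delta_i=|\mu_i-\max_{j\ne i}\mu_j|$, and define

$$h_i=\max\{1,(\Delta_i\vee\delta)^{-2}\},\qquad H(\mu)=\sum_{i=1}^k h_i.$$

Thus $H$ charges each system one observation or the number needed to resolve its gap, whichever is larger. The *overhead* of a procedure is

$$\Gamma=\sup_\mu\frac{\mathbb E_\mu N}{H(\mu)}.$$

A procedure has small overhead when it adapts well to every configuration. Let $\Gamma^*$ be the infimum of $\Gamma$ over procedures achieving Goal PGS. Let $\Gamma^*_{\rm M}$, $\Gamma^*_{\rm S}$, $\Gamma^*_{\rm I}$ and $\Gamma^*_{\rm L}$ be the infima when the indicated condition is also required.

## 2.3 Main Results

**Theorem 1** *Uniformly in $k$, $\alpha$ and $\rho$,*

$$\Gamma^*\asymp\log(1/\alpha)+\log\log\rho,$$

$$\Gamma^*_{\rm M}\asymp\Gamma^*_{\rm S}\asymp\log(1/\alpha)+\log\log\rho+\log\min\{k,\rho\}.$$

A term $\log k$ in a sample size usually comes from Bonferroni's inequality and can be removed by better design. When $k\le\rho$, no monotone procedure can remove it from the overhead.

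**Theorem 2** *Fix $a>0$, $\kappa>2$ and $\tau>0$. Let $\rho\to\infty$ with $\alpha=\rho^{-a}$ and $k=\lceil\rho^\kappa\rceil$. Then*

$$\begin{aligned}
\Gamma^*&\sim2\log(1/\alpha), & \Gamma^*_{\rm M}&\sim2\log\max\{1/\alpha,\rho\},\\
\Gamma^*_{\rm I}&\sim2\log\max\{1/\alpha,\rho^2\},\qquad & \Gamma^*_{\rm L}&\sim2\log\max\{1/\alpha,\rho^\tau\}.
\end{aligned}$$

*If $\alpha$ is instead held fixed, then $\Gamma^*_{\rm M}\sim2(1-\alpha)\log\rho$.*

In this regime, monotonicity is free to first order exactly when $\alpha\le\delta/\sigma$. Independent estimators are free exactly when $\alpha\le\delta^2/\sigma^2$. Monotonicity has the same price as a bound on the expected linear loss, and independence has the same price as a bound on the expected squared loss.

Our lower bounds assume only Goal PCS-PZ, while our procedures achieve Goal PGS. Both theorems therefore hold for either goal.

# 3 Efficient Procedures Are Not Monotone

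## 3.1 Two Change-of-Measure Bounds

Let $\mathrm{kl}(u,v)$ be the relative entropy between Bernoulli laws. If $\mu$ and $\nu$ differ only in coordinate $j$, Lemma 1 of Kaufmann et al. [2016] gives

$$\tfrac12(\mu_j-\nu_j)^2\,\mathbb E_\mu N_j\ge\mathrm{kl}\big(p_i(\mu),p_i(\nu)\big)\quad\text{for every }i. \tag{1}$$

We use the standard inequalities $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$ and $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$. Our first lemma says that an efficient procedure sometimes overlooks the best system.

**Lemma 1** *Suppose a procedure achieves Goal PCS-PZ with overhead $\Gamma$. For every $i$ there is a $j\ne i$ with the following property. If $\nu_i=0$, $\nu_j=z>0$ and all other means equal $-1$, then*

$$(1-\alpha)\log\frac1{p_i(\nu)}\le\log2+\frac{k\Gamma}{2(k-1)}(1+z)^2.$$

*Proof of Lemma 1.* Let $\mu_i=0$ and let all other means equal $-1$. Then $H(\mu)=k$ and $p_i(\mu)\ge1-\alpha$. Choose $j\ne i$ with $\mathbb E_\mu N_j\le k\Gamma/(k-1)$ and apply (1). □

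Taking $z=\delta$ forces $p_i(\nu)\le\alpha$. Hence $\Gamma\ge\log(1/\alpha)/C$ in general, and $\Gamma\ge(2-o(1))\log(1/\alpha)$ when $\alpha=\rho^{-a}$ as in Theorem 2. Under (L) we have $p_i(\nu)\le2(\delta/z)^\tau$, so $z=1/\log\rho$ gives $\Gamma\ge(2-o(1))\tau\log\rho$. These are the lower bounds on $\Gamma^*$ and $\Gamma^*_{\rm L}$ in Theorem 2.

Taking $z=1$ shows how bad the bad selections are. At some configuration, the loss is a full standard deviation with probability at least $e^{-5\Gamma-1}$. For fixed $\alpha$, every procedure whose overhead has the order of $\Gamma^*$ therefore has worst-case expected loss at least $\rho^{1-o(1)}\delta$.

The second lemma says that finding a small advantage hidden among many systems is expensive, even if the procedure does so only occasionally.

**Lemma 2** *For every procedure and every configuration $\lambda$,*

$$\sum_{i=1}^kp_i(\lambda+\delta e_i)\le2+\delta^2\,\mathbb E_\lambda N.$$

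*Proof of Lemma 2.* By (1), $\big(\sqrt{p_i(\lambda+\delta e_i)}-\sqrt{p_i(\lambda)}\big)^2\le\delta^2\mathbb E_\lambda N_i/2$. Thus $p_i(\lambda+\delta e_i)\le2p_i(\lambda)+\delta^2\mathbb E_\lambda N_i$. Sum over $i$. □

Lemma 2 explains why the estimators must be latent. Suppose a procedure achieving Goal PCS-PZ evaluates all the $Y_i$ in (S) or (I). It could then report the largest of $Y_2,\dots,Y_k$, whose joint law does not involve $\mu_1$. At $e_1+\delta e_i$, for $i\ge2$, this report equals $i$ with probability at least $7/8$. Lemma 2 with $\lambda=e_1$ gives $\Gamma\ge\rho^2/8$ whenever $k\ge4$.

## 3.2 Hayter's Anomaly Is Unavoidable

**Theorem 3** *Let $k\ge16$ and $Q=\min\{\rho,\sqrt k\}$. Suppose a procedure achieves Goal PCS-PZ with finite overhead $\Gamma$. There are configurations $\nu'$ and $\nu$ and a system $i$, bad in both, such that $\nu$ is obtained from $\nu'$ by improving systems that remain worse than System $i$, and*

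$$p_i(\nu)-p_i(\nu')\ge e^{-12\Gamma-1}-\frac{2+3\Gamma}{Q}.$$

When an efficient procedure overlooks the best system, it goes on to single out the second best from its close rivals. Monotonicity forces it to do so at least as often after the remaining systems become hopeless. The problem is then easy, and this occasional search dominates the expected sample size.

*Proof of Theorem 3.* Relabeling the systems uniformly at random preserves Goal PCS-PZ and the bound $\mathbb E_\mu N\le\Gamma H(\mu)$. If the conclusion holds for the resulting symmetric procedure, it holds for the original one under some relabeling. We may therefore assume symmetry.

For $2\le m\le k-2$, $\delta<y\le1$ and $0<z\le1$, consider four configurations:

| | System 1 | Systems $2,\dots,m$ | Systems $m+1,\dots,k-1$ | System $k$ |
|---|---|---|---|---|
| $\mu$ | $0$ | $-\delta$ | $-y$ | $-y$ |
| $\nu$ | $0$ | $-\delta$ | $-y$ | $z$ |
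| $\nu'$ | $0$ | $-\delta$ | $-1$ | $z$ |
| $\lambda$ | $-\delta$ | $-\delta$ | $-1$ | $z$ |

We have $p_1(\mu)\ge1-\alpha$ and $H(\mu)=m\rho^2+(k-m)y^{-2}$. By symmetry, $\mathbb E_\mu N_k\le\Gamma H(\mu)/(k-m)$. Inequality (1) gives

$$(1-\alpha)\log\frac1{p_1(\nu)}\le\log2+\frac\Gamma2(y+z)^2\left(\frac1{y^2}+\frac{m\rho^2}{k-m}\right). \tag{2}$$

Also, $H(\lambda)\le2m/z^2+k$, and $p_i(\lambda+\delta e_i)=p_1(\nu')$ for every $i\le m$. Lemma 2 gives

$$p_1(\nu')\le\frac2m+\Gamma\delta^2\left(\frac2{z^2}+\frac km\right). \tag{3}$$

Choose $y=z=\delta\sqrt Q$ and $m=\lceil k/Q\rceil$, so that $Q\le m\le2k/Q\le k/2$. The right-hand side of (2) is at most $\log2+10\Gamma$, whence $p_1(\nu)\ge e^{-12\Gamma-1}$. The right-hand side of (3) is at most $(2+3\Gamma)/Q$. □

Under (M), Theorem 3 implies $\Gamma\ge(\log Q)/C-C$. Appendix A.4 shows that $\Gamma\ge(\log\log\rho)/C-C$ even without (M). Together with $\Gamma\ge\log(1/\alpha)/C$, these inequalities prove the lower bounds in Theorem 1.

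For the sharp constant in Theorem 2, note that random relabeling preserves (M), and choose instead

$$y=\rho^{-1/2},\qquad z=y/\log\rho,\qquad m=\lceil k/(\rho\log\rho)\rceil.$$

We may assume $\Gamma\le2\log\rho$. Then (M) and (3) give $p_1(\nu)\le p_1(\nu')\le\rho^{-1+o(1)}$. The right-hand side of (2) is $\log2+(1+o(1))\Gamma/2$. Therefore

$$\Gamma\ge(2-o(1))(1-\alpha)\log\rho.$$

With Lemma 1, this proves both lower bounds on $\Gamma^*_{\rm M}$ in Theorem 2.

## 3.3 Independent Estimators

We next prove the lower bound on $\Gamma^*_{\rm I}$ in Theorem 2. We may assume $\Gamma\le4\log\rho$. Write $Y_i(x)$ for the estimator of System $i$ when its mean is $x$, and let $t$ be a median of $\max_iY_i(0)$. Independence gives

$$\sum_i\mathbb P(Y_i(0)>t)\le\log2. \tag{4}$$

For all but at most two indices $i$, we thus have $\mathbb P(\max_{l\ne i}Y_l(0)>t)\ge1/4$. For these indices, Goal PCS-PZ implies

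$$\mathbb P\Big(Y_i(\delta)>\max_{l\ne i}Y_l(0)>t\Big)\ge\tfrac18.$$

Let $z=1/\log\rho$. For $j\ne i$, dropping the comparison with System $j$ and using independence gives $p_i(ze_j+\delta e_i)\ge\mathbb P(Y_j(z)\le t)/8$. Since $H(ze_j)=k/z^2$, Lemma 2 shows that, for every $j$,

$$\mathbb P(Y_j(z)\le t)\le\frac{8\,(2+\Gamma k\delta^2/z^2)}{k-3}\le\rho^{-2+o(1)}.$$

By (4), some $i$ satisfies $\mathbb P(Y_i(0)>t)\le1/k$. For this $i$ and the configuration $\nu$ of Lemma 1,

$$p_i(\nu)\le\mathbb P(Y_i(0)>t)+\mathbb P(Y_j(z)\le t)\le\rho^{-2+o(1)}.$$

Lemma 1 now gives $\Gamma\ge(4-o(1))\log\rho$, as required.

## 3.4 Fixed Budgets

The price is only logarithmic because the sample size may occasionally be very large. Under a fixed budget, monotonicity removes almost all the benefit of adaptive sampling.

**Proposition 1** *For each $n$, consider a symmetric procedure that satisfies (M) and takes at most $n$ observations. Suppose the PCS tends to one as $n\to\infty$ at every configuration with a unique best system. If $\mu_1>\dots>\mu_k$, then*

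$$\limsup_{n\to\infty}\frac1n\log\frac1{\mathbb P_\mu(K\ne1)}\le\frac{(\mu_1-\mu_2)^2}{2(k-1)}.$$

Equal allocation already attains the exponent $(\mu_1-\mu_2)^2/(4k)$.

*Proof of Proposition 1.* Let $\lambda_2=\mu_2$ and $\lambda_j=\mu_2-\epsilon$ for $j\ne2$. Obtain $\nu$ from $\lambda$ by raising the first coordinate to $\mu_1$. For small $\epsilon>0$, (M) gives $p_2(\mu)\ge p_2(\nu)$. Moreover, $p_2(\lambda)\to1$ and $\mathbb E_\lambda N_1\le n/(k-1)$. Apply (1) to $\lambda$ and $\nu$, and let $\epsilon\downarrow0$. □

# 4 Sequential Procedures with Latent Estimators

## 4.1 Elimination

An elimination procedure satisfies (S) if it removes only systems that provably cannot maximize a shift-invariant estimator. We arrange this by freezing a sample mean when it moves unexpectedly far. Set

$$R=\lceil\log_2\rho\rceil,\quad d=\lceil\log_4k\rceil,\quad\ell=\big\lceil18\log\big(2k^3(R+1)/\alpha\big)\big\rceil,\quad\epsilon_r=2^{-r},\quad m_r=\ell4^r.$$

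Let $t_i$ be the first $r\ge1$ with $|\bar X_i(m_r)-\bar X_i(m_{r-1})|>\epsilon_r$, or infinity if there is none. Put $Y_{ir}=\bar X_i(m_{\min\{r,t_i-1\}})$.

**Procedure 1:** Elimination with Frozen Estimators

**Setup:** Make every system a contender and set $r=0$.

**Sampling:** Bring each contender to $m_r$ observations. If $r\ge d$, bring every other system to at least $m_{r-d}$ observations.

**Screening:** Eliminate each contender $i$ for which $Y_{ir}<Y_{jr}-2\epsilon_r$ for some contender $j$.

**Selection:** If one contender remains, or $r=R$, or $\min_it_i\le r-d$, select the contender with the largest $Y_{ir}$. Otherwise increase $r$ by one and return to Sampling.

The light sampling of eliminated systems matters. If the best system is eliminated by mistake, its later observations stop the procedure before much effort is wasted on the others.

**Proposition 2** *Procedure 1 satisfies (S), achieves Goal PGS and has $\Gamma\le C(\log(k/\alpha)+\log\log\rho)$.*

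Appendix A.1 contains the proof.

## 4.2 Racing

For large $k$ we need to avoid the term $\log k$. Choose new parameters $\eta\in(0,1/8]$ and $\ell\ge1$, and set

$$n^*=\left\lceil\frac{2(\ell+\log k)}{\eta^2\delta^2}\right\rceil,\qquad q=\frac{\rho^2}{n^*}.$$

Let $w(n)=\max\{\sqrt{2\ell/n},\eta\delta\}$ for $n<n^*$, and let $w(n^*)=0$. Give each system an independent *bonus* $b_i$, equal to $(1-2\eta)\delta$ with probability $q$ and to zero otherwise. For an integer $1\le n_0\le n^*$, define

$$Y_i=b_i+\min_{n_0\le n\le n^*}\{\bar X_i(n)+w(n)\}. \tag{5}$$

The bonuses lift a few systems above any large group of near ties, so that the rest of the group can be discarded early.

**Procedure 2:** Race

**Setup:** Draw the bonuses and take $n_0$ observations from each system.

**Sampling:** Let $U_i$ be the value of (5) with the minimum restricted to the sample sizes reached so far. While the system with the largest $U_i$ has fewer than $n^*$ observations, sample it once more.

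**Selection:** Select the system with the largest $U_i$.

Since $U_i\ge Y_i$, with equality at sample size $n^*$, the race selects the maximizer of (5). It therefore satisfies both (S) and (I). Define

$$\beta=9\ell e^{-\ell}\log\frac{2\ell\rho^2}{\eta^2},\qquad\gamma=e^{-\ell}+\frac{\beta\rho^2}{n_0\eta^2},\qquad\Lambda=\frac{2\ell+3\eta^{-2}}{(1-2\eta)^4}.$$

**Proposition 3** *Suppose $\beta\le1/2$ and $k\ge n^*/q$. At every configuration, Procedure 2 has the following properties.*

*(i) $\mathbb P(\mathcal L\ge\delta+3u)\le2\beta e^{-u^2/2}$ for all $u\ge0$.*

*(ii) If $n_0=1$, then $\mathbb EN\le\big((1+\gamma)\Lambda+5\big)H$.*

*(iii) If $n_0=1$, there is an event $G$ with $\mathbb P(G^c)\le\beta$ and $\mathbb E[N;G]\le\big((1+e^{-\ell})\Lambda+5\big)H$.*

Appendix A.2 contains the proof.

We can now bound $\Gamma^*_{\rm S}$, and hence $\Gamma^*_{\rm M}$, in Theorem 1. Take $\eta=1/8$, $n_0=1$ and $\ell=C\log(\rho/\alpha)$, with $C$ large enough that $\beta\le\alpha/\rho^2$. The hypotheses of Proposition 3 hold when $k\ge(\rho/\alpha)^{C_0}$ for a suitable universal $C_0$. The overhead is then $O(\log(\rho/\alpha))$. For smaller $k$, Proposition 2 gives the required bound.

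In the regime of Theorem 2, fix $\eta$ and let $\ell$ be a constant multiple of $\log\rho$. Then

$$n^*/q=\rho^{2+o(1)}\le k,\qquad\beta=e^{-\ell}\rho^{o(1)},\qquad\Lambda\sim2\ell/(1-2\eta)^4. \tag{6}$$

With $n_0=1$ and $\ell=(\max\{a,2\}+\eta)\log\rho$, we have $\gamma\to0$ and eventually $2\beta\le\alpha$. Letting $\eta\downarrow0$ after $\rho\to\infty$ proves the upper bound on $\Gamma^*_{\rm I}$.

## 4.3 Hedging

When no structural condition is imposed, rare long runs can be cut short by a standard device. Run two procedures on independent data, giving the second one observation after every $s$ observations of the first. Adopt the selection of whichever stops first. The loss is at most the larger of their losses. If their sample sizes are $N'$ and $N''$, and $G$ is an event determined by the data and randomization of the first, then

$$\mathbb EN\le(1+1/s)\,\mathbb E[N';G]+(s+1)\,\mathbb P(G^c)\,\mathbb EN''. \tag{7}$$

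Take $s=\lceil\log\rho\rceil$ and two races with $n_0=1$. Give the first $\ell=(\max\{a,\tau\}+\eta)\log\rho$ and the second $\ell=(\max\{a,\tau,2\}+\eta)\log\rho$. By Proposition 3 and (7), the overhead is at most $(1+o(1))\Lambda$, where $\Lambda$ belongs to the first race.

Part (i) of the proposition gives $\mathbb P(\mathcal L\ge\delta)=o(\alpha)$ and, on integration, $\mathbb E\mathcal L^\tau\le(1+o(1))\delta^\tau$. This proves the upper bound on $\Gamma^*_{\rm L}$ in Theorem 2. The choice $\tau=a$ proves the upper bound on $\Gamma^*$. Appendix A.4 uses the same device to bound $\Gamma^*$ in Theorem 1.

# 5 An Optimal Monotone Procedure

It remains to attain the constant for $\Gamma^*_{\rm M}$. A race with $n_0=1$ needs $\beta$ of order $\rho^{-2}$, because overlooking the best system can multiply its cost by $\rho^2$. A race with $n_0\approx\rho$ needs only $\beta$ of order $\rho^{-1}$, but its first stage is wasteful on easy problems.

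We use the first race on easy problems and the second on hard ones. This choice disturbs the selection probabilities, so we add a rarely used branch that cancels the disturbance exactly.

Work in the regime of Theorem 2, with $\rho$ large and

$$\ell=(\max\{a,1\}+2\eta)\log\rho,\qquad n_0=\lceil\rho\rceil,\qquad\theta=\frac1{k\rho^{1+\eta}}.$$

In addition to its bonus, give each system an independent *boost* $v_i\in\{0\}\cup[\delta,\infty)$ with $\mathbb P(v_i\ge x)=\theta/x^2$ for $x\ge\delta$. Define

$$A_i=v_i+b_i+\min_{1\le n\le n^*}\{\bar X_i(n)+w(n)\},\qquad B_i=b_i+\min_{n_0\le n\le n^*}\{\bar X_i(n)+w(n)\}.$$

Let $K_A$ and $K_B$ be the respective maximizers. Each is found by a race, and all races share their observations. Continuing a race without its winner finds the runner-up. The boosts limit the cost of the race for $K_A$, and a boosted winner signals a hard problem.

The vector $W_i=(\bar X_i(n)-\bar X_i(n^*))_{n<n^*}$ is independent of $\bar X_i(n^*)$, and its law does not depend on $\mu$. Call $W_i$ *misleading* if $W_i(n)+w(n)<0$ for some $n<n^*$. This event has a known probability $\pi>0$, and Inequality (11) in Appendix A.2 shows that $\pi\le\beta$. We always have

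$$A_i-v_i\le B_i\le b_i+\bar X_i(n^*), \tag{8}$$

with equality throughout if $W_i$ is not misleading.

**Procedure 3:** Race with Exact Correction

**Setup:** Draw the bonuses and boosts. Go to Correction with probability $\omega=2\pi/(1+\pi)$, and otherwise go to Main.

**Main:** Find $K_A$. If $v_{K_A}=0$, select $K_A$. Otherwise find and select $K_B$.

**Correction:** Find $j=K_B$ and the two systems with the largest values of $A$. Choose one of these two by a fair coin, and call it $i$. If $i=j$, or $v_i>0$, or $W_j$ is misleading, select $i$. Otherwise replace $W_j$ by an independent vector $W^\circ$ drawn from its law conditional on being misleading, keeping $\bar X_j(n^*)$ fixed. Select $j$ if the modified data have $K_A=i$ and $K_B=j$, and select $i$ if they do not.

Drawing $W^\circ$ requires no observations and no knowledge of $\mu$.

**Theorem 4** *The selection probabilities of Procedure 3 are*

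$$p_i(\mu)=(1-\omega)\,\mathbb P_\mu(K_B=i)+\frac\omega2\,\mathbb P_\mu(A_i\text{ is one of the two largest}). \tag{9}$$

*The procedure satisfies (M). For large $\rho$ it achieves Goal PGS, and its overhead is at most $(1+o(1))\Lambda$.*

*Proof of Theorem 4.* For $i\ne j$, let $F_{ij}=\{K_A=i,\ v_i=0,\ K_B=j\}$ and $f_{ij}=\mathbb P(F_{ij})$. The Main branch selects $i$ with probability

$$\mathbb P(K_B=i)+\sum_{j\ne i}(f_{ij}-f_{ji}).$$

On $F_{ij}$ we have $B_j>B_i\ge A_i>A_j$, so (8) shows that $W_j$ is misleading. Draw $W^\circ$ in advance, and let $F^\circ_{ij}$ be the event that $F_{ij}$ occurs when $W_j$ is replaced by $W^\circ$. Then $\mathbb P(F^\circ_{ij})=f_{ij}/\pi$, and $F^\circ_{ij}$ is independent of the original $W_j$.

Suppose that $F^\circ_{ij}$ occurs and the original $W_j$ is not misleading. By (8), the original $B_j$ is at least its modified value, so the original $K_B$ is $j$. Also, $A_i$ exceeds $A_l$ for every $l\ne i,j$, so it is one of the two largest original values. The coin chooses $i$ with probability $1/2$, and the Correction branch then switches from $i$ to $j$.

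No other outcome produces this switch. Its probability is therefore $(1-\pi)f_{ij}/(2\pi)$, and the Correction branch selects $i$ with probability

$$\tfrac12\,\mathbb P(A_i\text{ is one of the two largest})-\frac{1-\pi}{2\pi}\sum_{j\ne i}(f_{ij}-f_{ji}).$$

Since $\omega(1-\pi)/(2\pi)=1-\omega$, the two sums cancel. This proves (9).

The laws of $A-\mu$ and $B-\mu$ do not depend on $\mu$. Both terms of (9) are thus nonincreasing in $\mu_j$ for $j\ne i$, which is (M). By (9) and Proposition 3(i), a bad selection has probability at most $2\beta+\omega\le4\beta=o(\alpha)$. Appendix A.3 bounds the overhead. □

Using (6) and letting $\eta\downarrow0$ gives the upper bound on $\Gamma^*_{\rm M}$ when $\alpha=\rho^{-a}$. For fixed $\alpha$, run the procedure for $a=1$ with probability $(1-\alpha)/(1-1/\rho)$, and otherwise select System 1 without sampling. This mixture is monotone and achieves Goal PGS. The proof of Theorem 2 is complete.

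# 6 Conclusions and Future Work

Sequential procedures can satisfy the classical conditions for lifting Goal PCS-PZ to Goal PGS, provided that their estimators are latent. The conditions nevertheless carry a logarithmic price that Goal PGS itself does not. On large problems at ordinary confidence levels, a procedure with optimal overhead must violate them, and its bad selections must sometimes be severe.

Our results concern expected sample sizes, and the procedures have not been tuned for practice. The lower bounds also apply to procedures designed for unknown or unequal variances, since these must handle our model. The upper bounds are proved only for a known common variance. We have not found the sharp constants when $k\le\rho^2$, or the sharp constant under (S) when $a<2$.

Condition (C7) of Eckman and Henderson [2018] permits the anomaly in Theorem 3, so our lower bound does not cover it. Whether that weaker condition is compatible with optimal overhead remains open.

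# Appendix

In the upper-bound proofs, systems are labeled so that $\mu_1\ge\dots\ge\mu_k$.

## A.1 Proof of Proposition 2

Let $r^*=\min\{R,d+\min_it_i\}$, defined from the complete sequences of observations. The procedure stops at stage $r^*$ unless a single contender remains earlier. By construction, $|Y_{iu}-Y_{ir}|<\epsilon_r$ whenever $u\ge r$. Thus a system eliminated at stage $r$ cannot maximize $Y_{\cdot u}$ for any $u\ge r$.

It follows that $K$ maximizes $Y_{ir^*}$. The variables $t_i$, $r^*$ and $Y_{ir^*}-\mu_i$ depend only on the centered observations, and ties have probability zero. This proves (S).

Let $G$ be the event that $|\bar X_i(m_r)-\mu_i|\le\epsilon_r/3$ for all $i$ and all $r\le R$. Then

$$\mathbb P(G^c)\le2k(R+1)e^{-\ell/18}\le\alpha/k^2.$$

On $G$, every $t_i$ exceeds $R$ and $|Y_{ir^*}-\mu_i|\le\delta/3$. Goal PGS follows.

Let $r_i$ be the smaller of $R$ and the first $r\ge0$ with $4\epsilon_r\le\Delta_i$. Then $4^{r_i}\le64h_i$. On $G$, System 1 is never eliminated, System $i\ge2$ is not sampled as a contender after stage $r_i$, and the procedure stops by stage $r_2=r_1$. Since $k\le4^d$, we have $N\le2\sum_im_{r_i}\le C\ell H$ on $G$.

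On every outcome,

$$N\le km_{r_2+d}+\sum_{u\ge r_2}km_{u+d+1}\,\mathbf 1\{\text{stage }u+d+1\text{ is reached}\}.$$

The first term is at most $4k^2\ell4^{r_2}$, so its expected contribution on $G^c$ is at most $C\ell H$.

Suppose stage $u+d+1$ is reached, where $u\ge r_2$. Then $r_2<R$, every $t_i$ exceeds $u$, and at least two contenders survive stage $u$. Hence $\bar X_1(m_u)-\bar X_j(m_u)\le2\epsilon_u$ for some $j\ne1$. Otherwise System 1 would maximize $Y_{\cdot u}$, would still be a contender, and would eliminate all the others.

As $\Delta_j-2\epsilon_u\ge2\epsilon_{r_2}$, this event has probability at most $k\exp(-\ell4^{u-r_2})$. The sum above therefore has expectation at most

$$16k^3\ell4^{r_2}\sum_{s\ge0}4^se^{-\ell4^s}\le C\ell H.\qquad\square$$

## A.2 Proof of Proposition 3

By time inversion, $\bar X_i(n)-\mu_i$ is distributed as a standard Brownian motion observed at the times $1/n$. For $m,x>0$, the maximal inequality gives

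$$\mathbb P\Big(\sup_{n\ge m}(\bar X_i(n)-\mu_i)\ge x\Big)\le e^{-mx^2/2},\qquad\mathbb P\Big(\min_{m\le n<n^*}W_i(n)\le-x\Big)\le e^{-mx^2/2}, \tag{10}$$

where $W_i(n)=\bar X_i(n)-\bar X_i(n^*)$.

Write $Y_i=\mu_i+b_i+Z_i-D_i$, where $Z_i=\bar X_i(n^*)-\mu_i$. The variable $D_i\ge0$ is a function of $W_i$ and is independent of $Z_i$. We claim that

$$\mathbb P(D_i>u)\le\beta e^{-n_0u^2/2}\quad\text{for }u\ge0. \tag{11}$$

Divide the sample sizes into blocks with left endpoints $n_0(1+1/\ell)^s$, $s\ge0$. Let the last block begin at the first endpoint that is at least $n_1=2\ell\rho^2/\eta^2$. There are at most $3\ell\log n_1$ blocks. For every $n<n^*$ in a block with left endpoint $m$, we have $m\,w(n)^2/2\ge\ell-1$. By (10), each block contributes at most $e^{1-\ell-n_0u^2/2}$. This proves (11).

*The loss.* The choice of $n^*$ gives $\mathbb P(\pm Z_i\ge\eta\delta+u)\le k^{-1}e^{-\ell-u^2/2}$ for either sign. Since $Y_K\ge Y_1$,

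$$\mathcal L\le(1-2\eta)\delta+Z_K-Z_1+D_1.$$

A union bound, (11) and $2e^{-\ell}\le\beta$ prove (i).

*The sample size of one system.* For use in Appendix A.3, we allow boosts $v_j$ with any parameter $0\le\theta\le1/n^*$. The variables $Y_i$ do not include boosts, and Procedure 2 corresponds to $\theta=0$.

Let $T_j(x)$ be the smallest $n\in\{1,\dots,n^*\}$ such that

$$v_j+b_j+\bar X_j(n')+w(n')<x\quad\text{for all }n\le n'\le n^*,$$

or $n^*$ if there is none. This is nonincreasing in $x$. Put $T(x)=\sum_jT_j(x)$. After its first stage, a race samples only systems whose running values are at least the winning value. If that value is at least $x$, System $j$ therefore receives at most $\max\{n_0,T_j(x)\}$ observations, whether or not the race uses boosts.

Let $g\ge\delta/4$. For $n\ge2\ell/((1-\eta)g)^2$ we have $w(n)\le(1-\eta)g$, so (10) gives

$$\mathbb P\big(T_j(\mu_j+b_j+v_j+g)>n\big)\le e^{-n\eta^2g^2/2}.$$

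This random variable does not depend on $b_j+v_j$. Its mean is at most $1+\Lambda_0/g^2$, where $\Lambda_0=(2\ell+2\eta^{-2})/(1-\eta)^2$.

Next, $\mathbb P(b_j+v_j>0)\le2q$ and $q\Lambda_0\le2$. Each of $b_j$ and $v_j$ exceeds $x>0$ with probability at most $1/(n^*x^2)$. For $g\ge\delta/2$, separate the cases $b_j+v_j=0$, $0<b_j+v_j\le g/2$ and $b_j+v_j>g/2$ to obtain

$$\mathbb ET_j(\mu_j+g)\le1+\frac{\Lambda_0}{g^2}+2q\Big(1+\frac{4\Lambda_0}{g^2}\Big)+\frac{32}{g^2}\le2+\frac{\Lambda_0+48}{g^2}.$$

Since $\eta^{-2}\ge64$, it follows that

$$\mathbb ET_j\big(\mu_j+(1-2\eta)x\big)\le\Lambda\max\{1,x^{-2}\}\quad\text{for }x\ge\delta. \tag{12}$$

*The total sample size.* Let $Y_{\max}=\max_iY_i$, $g_0=(1-2\eta)\delta$ and $g_j=(1-2\eta)(\Delta_j\vee\delta)$. For $j\ge2$, let $F_j$ be the event that no $i\in\{2,\dots,j-1\}$ has $Y_i\ge\mu_i+g_0$. Each system reaches this level when $b_i>0$, $Z_i\ge0$ and $D_i=0$, which has probability at least $q/4$. Thus $\sum_{j\ge2}\mathbb P(F_j)\le4/q$. Moreover,

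$$T_j(Y_{\max})\le T_j(\mu_j+g_j)+T_j(\mu_j+g_0)\,\mathbf 1\{\Delta_j>\delta,\ Y_1<\mu_1-2\eta\Delta_j\}+n^*\mathbf 1_{F_j}.$$

For $\Delta_j>\delta$, separate bounds on $Z_1$ and $D_1$ give

$$\mathbb P(Y_1<\mu_1-2\eta\Delta_j)\le e^{-\ell\Delta_j^2/\delta^2}+\beta e^{-n_0\eta^2\Delta_j^2/2}\le\gamma\delta^2/\Delta_j^2.$$

Now use (12), independence across systems, and $T_1\le n^*\le n^*/q\le k\le H$. For every event $E$ determined by System 1, we obtain

$$\mathbb E[T(Y_{\max});E]\le\big((\mathbb P(E)+\gamma)\Lambda+5\big)H. \tag{13}$$

If $E\subseteq\{D_1=0\}$, the term involving $\beta$ is unnecessary, and $\gamma$ may be replaced by $e^{-\ell}$. Parts (ii) and (iii) follow, with $G=\{D_1=0\}$. □

## A.3 Proof of the Overhead Bound in Theorem 4

By (6), the hypotheses of Appendix A.2 hold for large $\rho$. We also have $\beta\le\rho^{-1-2\eta+o(1)}$, so $\gamma\to0$ for $n_0=\lceil\rho\rceil$. All estimates below are uniform in $\mu$. Let $E$ be the event that $W_1$ is misleading.

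*The Main branch on $E^c$.* By (8), both races have winning values at least $Y'=\max_i(A_i-v_i)$. Hence

$$N\le T(Y')+kn_0\mathbf 1\{v_{K_A}>0\}.$$

Inequality (13), applied with initial sample size one, gives $\mathbb E[T(Y');E^c]\le(1+o(1))\Lambda H$.

Except with probability at most $2e^{-\ell}$, all $|Z_i|$ are at most $\eta\delta$. On this event and $E^c$, a boosted winner $j\ge2$ must have

$$v_j\ge\max\{\delta,\Delta_j-2\delta\}\ge(\Delta_j\vee\delta)/3.$$

Such a boost has probability at most $9\theta h_j$. Also, $\mathbb P(v_1>0)=\theta\rho^2\le\theta H$. The second term therefore contributes at most $kn_0(10\theta H+2e^{-\ell})=o(H)$.

*A bound for all cases.* Let $\underline A$ be the second largest of $A_2,\dots,A_k$. The races for the two largest values of $A$, and for the modified $K_A$, have winning values at least $\underline A$. The race for the modified $K_B$ is needed only when the system $i$ chosen by the coin is unmodified and unboosted. Its winning value is then at least $B_i\ge A_i\ge\underline A$. The modified system needs no further observations. In both branches, therefore,

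$$N\le kn_0+n^*+\sum_{j\ge2}T_j(\underline A)+T\big(\max_iB_i\big). \tag{14}$$

Let $\underline A_j\le\underline A$ be the second largest of $A_2,\dots,A_{j-1}$, or $-\infty$ if $j\le3$. It is independent of System $j$. Put $x_s=2^s\delta$ for $0\le s\le R$, where $R=\lceil\log_2\rho\rceil$.

We have $A_i\ge\mu_i+x_s$ whenever $v_i\ge x_s$, $Z_i\ge0$ and $W_i$ is not misleading. These events are independent across systems, each with probability at least $\theta/(4x_s^2)$. The expected wait for two successes gives

$$\sum_{j\ge2}\mathbb P(\underline A_j<\mu_j+x_s)\le8x_s^2/\theta.$$

Furthermore,

$$T_j(\underline A)\le T_j(\mu_j+x_R)+\sum_{s=0}^{R-1}T_j(\mu_j+x_s)\mathbf 1\{\underline A_j<\mu_j+x_{s+1}\}+n^*\mathbf 1\{\underline A_j<\mu_j+\delta\}.$$

By (12),

$$\mathbb E\sum_{j\ge2}T_j(\underline A)\le\Lambda k+\frac{32\Lambda R+8n^*\delta^2}{\theta}=k\rho^{1+\eta+o(1)}.$$

*The Main branch on $E$, and the Correction branch.* These cases have total probability at most $\pi+\omega\le3\beta$. The first three terms of (14) are independent of $E$ and of the choice of branch. They contribute at most $3\beta k\rho^{1+\eta+o(1)}=o(H)$. By (13), the last term contributes at most

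$$\big((\pi+\gamma)\Lambda+5\big)H+\omega\big((1+\gamma)\Lambda+5\big)H=o(\Lambda H).$$

Adding the contributions gives $\mathbb EN\le(1+o(1))\Lambda H$. □

## A.4 The Iterated Logarithm in Theorem 1

*Lower bound.* We adapt the arguments of Farrell [1964] and Chen and Li [2015]. Let $L=\lfloor\log_2\rho\rfloor$. Set $\mu_1=0$, and draw the other means independently, giving the value $-2^{-r}$ probability proportional to $4^{-r}$ for $1\le r\le L$.

For $j\ge2$, write $\mathbb P^x$ for the law of the experiment when $\mu_j$ is fixed at $x$ and the other means are drawn in this way. Since $H\le2\sum_{i\ge2}h_i$, some $j\ge2$ satisfies

$$\sum_{r=1}^L4^{-r}\,\mathbb E^{-2^{-r}}N_j\le2\Gamma L.$$

At least half of the indices $r$ thus have $\mathbb E^{-2^{-r}}N_j\le4\Gamma4^r$. For these indices, define

$$E_r=\{K=1,\ 4^r/64<N_j\le32\Gamma4^r\}.$$

Goal PCS-PZ gives $\mathbb P^{-2^{-r}}(K=1)\ge7/8$ and $\mathbb P^\delta(K=1)\le1/8$. The two laws of the first $n$ observations of System $j$ have relative entropy at most $2n4^{-r}$. By Pinsker's inequality, $\mathbb P^{-2^{-r}}(K=1,N_j\le4^r/64)\le1/4$. Markov's inequality then gives $\mathbb P^{-2^{-r}}(E_r)\ge1/2$.

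The event $E_r$ involves at most $32\Gamma4^r$ observations of System $j$. The data-processing inequality therefore gives $\mathbb P^\delta(E_r)\ge e^{-128\Gamma}/4$. Each outcome lies in at most $1+\log_4(2048\Gamma)$ of these events, so

$$Le^{-128\Gamma}/8\le1+\log_4(2048\Gamma).$$

Hence $\Gamma\ge(\log\log\rho)/C-C$.

*Upper bound.* We follow Karnin et al. [2013] and use the Median Elimination algorithm of Even-Dar et al. [2006], in the sub-Gaussian form stated by Chen and Li [2015]. For $\epsilon,\zeta\in(0,1/2]$, it takes at most $Cm\epsilon^{-2}\log(1/\zeta)$ observations from $m$ systems. With probability at least $1-\zeta$, it returns a system within $\epsilon$ of the best of them.

Use $R$, $\epsilon_r$ and $r_i$ as in Appendix A.1, and put $\zeta=\alpha/(6(R+1)^2)$. At stage $r=0,\dots,R$, run Median Elimination on the survivors with accuracy $\epsilon_r/2$ to obtain a leader. If $r=R$, select the leader. Otherwise take $\lceil32\epsilon_r^{-2}\log(2/\zeta)\rceil$ fresh observations from each survivor. Eliminate those whose averages trail the leader's by more than $\epsilon_r/2$, and stop if one system remains.

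Let $G$ be the event that, at every stage, Median Elimination succeeds and the averages of the leader and System 1 err by at most $\epsilon_r/4$. Then $\mathbb P(G^c)\le\alpha/(2(R+1))$. On $G$, System 1 survives and the selection is good.

On $G$, System $i\ge2$ survives the screening at a stage $r\ge r_i$ only if its own average errs by more than $\epsilon_r/4$. These errors are independent across stages, and each has probability at most $\zeta\le1/8$. At least half of the systems sampled at any stage differ from System 1. Consequently,

$$\mathbb E[N;G]\le C\log(1/\zeta)\sum_{i\ge2}\sum_{r\ge0}4^r\,8^{-(r-r_i)^+}\le CH\log(1/\zeta).$$

Apply (7) with $s=1$. As the second procedure, use the one from Section 4.2 with error probability $\alpha/2$ and overhead $O(\log(\rho/\alpha))$, namely Procedure 1 or 2 according to the size of $k$. The combination achieves Goal PGS with overhead $O(\log(1/\alpha)+\log\log\rho)$. □

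# References

P. M. Aronow, Nathan Kallus, and Patrick Lopatto. A positive resolution of the gap-entropy conjecture. Preprint arXiv:2609.10529, 2026.

Moshe Babaioff, Robert D. Kleinberg, and Aleksandrs Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

Robert E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics*, 25(1):16–39, 1954.

H. D. Block and Jacob Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

Lijie Chen and Jian Li. On the optimal sample complexity for best arm identification. Preprint arXiv:1511.03774, 2015.

Shaddin Dughmi, Jason D. Hartline, Robert Kleinberg, and Rad Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *Proceedings of the 49th ACM Symposium on Theory of Computing (STOC)*, 2017.

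David Eckman and Shane Henderson. Fixed-confidence, fixed-tolerance guarantees for selection-of-the-best procedures. Manuscript, Cornell University, 2018.

Seyed A. Esmaeili, Suho Shin, and Aleksandrs Slivkins. Robust and performance incentivizing algorithms for multi-armed bandits with strategic agents. Preprint arXiv:2312.07929, 2023.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Lin Fan and Peter W. Glynn. The fragility of optimized bandit algorithms. Preprint arXiv:2109.13595, 2021.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1):36–72, 1964.

V. Guiard. Different definitions of $\Delta$-correct selection for the indifference zone formulation. *Journal of Statistical Planning and Inference*, 54(2):175–199, 1996.

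Avinatan Hassidim, Ron Kupfer, and Yaron Singer. An optimal elimination algorithm for learning a best arm. In *Advances in Neural Information Processing Systems 33*, 2020.

A. J. Hayter. On the selection probabilities of two-stage decision procedures. *Journal of Statistical Planning and Inference*, 38(2):223–236, 1994.

Kevin Jamieson, Matthew Malloy, Robert Nowak, and Sébastien Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. In *Proceedings of the 27th Conference on Learning Theory (COLT)*, 2014.

Zohar Karnin, Tomer Koren, and Oren Somekh. Almost optimal exploration in multi-armed bandits. In *Proceedings of the 30th International Conference on Machine Learning (ICML)*, pages 1238–1246, 2013.

Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

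M. S. Keane and George L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2):213–219, 1994.

Zaile Li, Weiwei Fan, and L. Jeff Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. Preprint arXiv:2303.02951, 2023.

Shie Mannor and John N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

Jiarui Yao, Jiaxi Zhao, and Xiangxin Zhou. Gap entropy and almost instance-wise optimal best-arm identification. Preprint arXiv:2609.13703, 2026.
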